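# Copula-Based Regression: Exact Designs and Misspecification Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The copula-based regression estimator of Noh, El Ghouch and Bouezmarni can be asymptotically unbiased although its copula is wrong. We ask for which designs this happens when the conditional law of the response is held fixed. Take one covariate, a strictly increasing regression function onto the real line, and additive errors with finite variance. Let the copula be strictly stochastically increasing, with positive density and maximal correlation $\lambda<1$. We show that, for each value of the mean response, exactly one design removes the bias. Under any other design giving the response a finite variance, the $L^2$ bias is a Wasserstein distance to that design, up to factors $1\pm\lambda$. We give conditions under which existence and uniqueness extend to nonadditive errors, and to several covariates whose own copula is correctly specified.

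We then consider the Gaussian copula fitted by pseudo-likelihood, with additive errors, a continuous square-integrable response and jointly normal covariate scores. For a nonconstant regression function, the bias vanishes only if the errors are normal and the regression is linear in the scores. Otherwise, an increasing single-index regression with integrable log-slope is always fitted too steeply in geometric mean.

## 1 Introduction

Let $Y$ be an integrable response with cumulative distribution function (c.d.f.) $F_0$, and let $\boldsymbol X=(X_1,\dots,X_d)^\top$ be covariates with continuous c.d.f.s $F_1,\dots,F_d$. Write $\boldsymbol F(\boldsymbol x)=(F_1(x_1),\dots,F_d(x_d))$ and $m(\boldsymbol x)=\mathbb E(Y\mid \boldsymbol X=\boldsymbol x)$. Given a working copula $C$ with density $c(v,\boldsymbol u)$, put $c_{\boldsymbol X}(\boldsymbol u)=\int_0^1c(v,\boldsymbol u)\,dv$ and $w=c/c_{\boldsymbol X}$. Noh et al. (2012) estimate $m$ by inserting empirical margins and a fitted copula into

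$$m^*(\boldsymbol x)=\int_0^1F_0^{-1}(v)\,w(v,\boldsymbol F(\boldsymbol x))\,dv. \tag{1}$$

Under the regularity conditions of their Theorem 4.1, the estimator is root-$n$ consistent for $m^*$, where $C$ is the limit of the fitted copula. Its asymptotic bias is therefore $m^*-m$. We call $C$ **exact** if $m^*(\boldsymbol X)=m(\boldsymbol X)$ almost surely.

The true copula is exact, but other copulas can be exact too. In discussing their simulations, Noh et al. observe that the Farlie–Gumbel–Morgenstern (FGM) copula with a uniform covariate produces a straight line, as does the Gaussian copula with normal margins. These two cases use different *designs*, that is, different laws of the covariate. The function $m$ does not depend on the design, whereas (1) depends on it through both $\boldsymbol F$ and $F_0$. This suggests the following question.

*Given the conditional law of the response and a working copula, under which designs is that copula exact?*

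Two examples with $Y=X_1+\varepsilon$ show what is involved.

- For the FGM density $c(v,u)=1+\theta(2v-1)(2u-1)$, formula (1) becomes
$$m^*(x_1)=\mathbb EY+\theta\,(2F_1(x_1)-1)\int F_0(y)(1-F_0(y))\,dy. \tag{2}$$
This copula can be exact only under a uniform design.

- If $\varepsilon\sim\mathcal N(0,\sigma^2)$, the Gaussian copula with correlation $\rho>0$ is exact under a normal design of variance $\sigma^2\rho^2/(1-\rho^2)$. For nonnormal errors, it is not apparent that any design works.

Sungur (2005) and Crane and van der Hoek (2008) compute (1) for given copulas and margins, and Chang and Joe (2019) study the shapes of the resulting predictors. Dette et al. (2014) show through examples that common copula families fail for nonmonotone regression functions. They also point out the lack of evidence on which regression functions have a small bias. Nagler (2024, Example 3.1) gives a wrong copula model with the right regression function. Dette and Dörr (2026) construct a test of the hypothesis $m^*=m$. To our knowledge, the models and designs that satisfy this hypothesis have not been characterized.

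We treat exactness as a fixed-point equation. Under the monotonicity, positivity and growth conditions stated below, a model with one covariate has exactly one exact design for each working copula and each mean response. The copula need not bear any relation to the conditional law. A separate question is whether pseudo-likelihood finds an exact copula when the family contains one. For the Gaussian family with one covariate, a nonconstant regression function, additive errors and finite variance, it does so only if the family is correctly specified. For the FGM family it can do so under misspecification.

Several of our tools come from other subjects. The relation between order preservation and nonexpansiveness is due to Crandall and Tartar (1980). Theorem 3.4 uses an argument from nonlinear Perron–Frobenius theory; see Gaubert and Gunawardena (2004). A related fixed-point problem, with two prescribed marginal laws, defines the Bass martingale (Backhoff-Veraguas et al., 2020; Acciaio et al., 2023). The use of Jensen's inequality in Theorem 4.1 is akin to the proof of the Chernoff–Savage inequality by Gastwirth and Wolff (1968), and to the proof of the entropy power inequality by Rioul (2017).

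Section 2 sets out the assumptions and the fixed-point map. Section 3 treats a given working copula, first with one covariate and then with several. Section 4 treats copulas fitted by pseudo-likelihood, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Theoretical Background

All our results concern the population function $m^*$. We work with conditional laws that are indexed by their mean and increase stochastically with it.

**Assumption A:** $Y=q(m(\boldsymbol X),\xi)$, where $\xi$ is independent of $\boldsymbol X$ and $m(\boldsymbol X)$ is integrable with values in a closed, possibly unbounded, interval $I$. The map $t\mapsto q(t,\xi)$ is nondecreasing from $I$ to $I$, and $\mathbb E\,q(t,\xi)=t$ for all $t\in I$.

We speak of *additive errors* when $I=\mathbb R$ and $q(t,\xi)=t+\varepsilon$, with $\varepsilon$ centered, nondegenerate and independent of $\boldsymbol X$. Multiplicative errors, as in gamma regression, are another example.

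**Assumption B:** $c>0$ almost everywhere, and $\boldsymbol U=\boldsymbol F(\boldsymbol X)$ has density $c_{\boldsymbol X}$.

The second part says that the dependence among the covariates is correctly specified. It is automatic when $d=1$. The dependence between $Y$ and $\boldsymbol X$ may be misspecified.

**Notations:**

- $\|\cdot\|_p$ is the $L^p$ norm under the law of $\boldsymbol X$, the law of $\boldsymbol U$ or Lebesgue measure on $(0,1)$, as appropriate.
- $(\mathcal Kk)(\boldsymbol u)=\int_0^1k(v)w(v,\boldsymbol u)\,dv$. The maximal correlation $\lambda$ of $C$ is the norm of $\mathcal K$ from the centered functions in $L^2(0,1)$ to $L^2(c_{\boldsymbol X})$.
- For an integrable function $r$ of $\boldsymbol U$ with values in $I$, $Q_r$ is the quantile function of $q(r(\boldsymbol U),\xi)$, and $\mathcal Tr=\mathcal KQ_r$.
- $W_p$ is the Wasserstein distance between laws on $\mathbb R$. It equals the $L^p$ distance between their quantile functions, and is at most the $L^p$ distance under any other coupling.

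Since the covariate margins are continuous, we can always write $m(\boldsymbol X)=r(\boldsymbol U)$ almost surely. Then $m^*(\boldsymbol X)=(\mathcal Tr)(\boldsymbol U)$, so that

$$C\text{ is exact}\iff \mathcal Tr=r. \tag{3}$$

The next assumption gives existence of a solution. It is not needed for uniqueness.

**Assumption C:** At least one of the following holds.

(C1) $I$ is bounded.

(C2) $\operatorname{Var}q(t,\xi)\le b_0+b_1t^2$ on $I$, where $b_0,b_1\ge0$ and $\lambda^2(1+b_1)<1$.

(C3) $w\ge\delta$ for some $\delta>0$.

For additive errors with finite variance, (C2) reduces to $\lambda<1$. A bivariate Gaussian copula has $\lambda=|\rho|$. Frank copulas, and FGM copulas with $|\theta|<1$, satisfy (C3) and hence have $\lambda\le1-\delta$. Bivariate Clayton and Gumbel copulas with positive dependence also have $\lambda<1$. Indeed, they generate reversible, geometrically ergodic Markov chains (Chen et al., 2009), and such chains have an $L^2$ spectral gap (Roberts and Tweedie, 2001).

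**Lemma 2.1** *Under Assumptions A and B, $\mathcal T$ maps the integrable $I$-valued functions into themselves and preserves their means. For any two such functions $r$ and $\tilde r$:*

*(i) $\|\mathcal Tr-\mathcal T\tilde r\|_1\le\|r-\tilde r\|_1$, with strict inequality if $Q_r-Q_{\tilde r}$ takes both signs on sets of positive measure.*

*(ii) If their means agree and (C3) holds, then $\|\mathcal Tr-\mathcal T\tilde r\|_1\le(1-\delta)\|r-\tilde r\|_1$.*

*(iii) If their means agree and the errors are additive, then $\|\mathcal Tr-\mathcal T\tilde r\|_2\le\lambda\|r-\tilde r\|_2$.*

## 3 Main Results

### 3.1 Single covariate case ($d=1$)

Here we fix $m$, $q$ and the law of $\xi$, and let the design vary. A design is a continuous c.d.f. $F_1$ concentrated on the domain of $m$, with $\mathbb E|m(X_1)|<\infty$. We call $C$ *strictly stochastically increasing* if $u\mapsto\int_v^1c(t,u)\,dt$ is strictly increasing for every $v\in(0,1)$. This holds for the Gaussian, FGM, Frank, Clayton and Gumbel copulas with positive dependence.

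**Theorem 3.1** *Suppose that Assumptions A and B hold and that $C$ is strictly stochastically increasing. Let $m$ be an increasing homeomorphism from an open interval onto the interior $I^\circ$ of $I$, and let $q(t,\xi)$ be nondegenerate for $t\in I^\circ$.*

*(i) For each $a\in I^\circ$, there is at most one design with $\mathbb EY=a$ under which $C$ is exact. Under Assumption C there is exactly one, and it increases stochastically with $a$.*

*(ii) Suppose that the errors are additive with finite variance and that $\lambda<1$. Take any design with $\mathbb EY^2<\infty$. Let $\mu$ be the law of $m(X_1)$ under this design, and $\mu^\circ$ its law under the exact design with the same mean response. Then*

$$(1-\lambda)\,W_2(\mu,\mu^\circ)\le\|m^*-m\|_2\le(1+\lambda)\,W_2(\mu,\mu^\circ). \tag{4}$$

Consider a family $\{C_{\boldsymbol\theta}\}$ of such copulas, with $\boldsymbol\theta\in\mathbb R^p$. Whatever method is used to fit $\boldsymbol\theta$, the bias can vanish only on a set of designs indexed by the $p+1$ numbers $(a,\boldsymbol\theta)$. This is so although both margins are estimated nonparametrically.

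As an application, suppose that a population follows a Gaussian copula with positive correlation, and that units are selected according to their covariate. If the population margins are continuous and strictly increasing on intervals, the conditional law has the form

$$Y=G(\eta(X_1)+\xi),\qquad \xi\sim\mathcal N(0,1), \tag{5}$$

where $G$ is continuous and strictly increasing, and $\eta$ is an increasing homeomorphism onto $\mathbb R$.

**Corollary** *In model (5), suppose that $|G(t)|\le be^{b|t|}$ for some $b$. Then some nonsingular Gaussian copula is exact if and only if the design makes $\eta(X_1)$ normal.*

Thus any selection on $X_1$ that destroys the Gaussian copula also biases the regression. This special case parallels the uniqueness of the Bass martingale in Backhoff-Veraguas et al. (2020).

Noh et al. (2012) close by asking about the role of tail dependence. The next result shows that it dictates the tail of the exact design.

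**Theorem 3.2** *In the setting of Theorem 3.1, let the errors be additive, with $L(\kappa)=\log\mathbb Ee^{-\kappa\varepsilon}$ finite for all $\kappa>0$. Suppose that, as $u\to0$,*

$$\sup_{v\ge v_0}c(v,u)\to0\ \text{ for each }v_0>0,\qquad \int_0^1\log(v/u)\,c(v,u)\,dv\to\gamma\in(0,\infty). \tag{6}$$

*Let $\kappa^*$ be the positive root of $L(\kappa)=\gamma$. Under every design for which $C$ is exact,*

$$\log P(m(X_1)\le y)\sim\kappa^*y\qquad\text{as }y\to-\infty.$$

For example, take the Clayton copula with parameter $\theta>0$. Its density is at most $(1+\theta)u^\theta v^{-\theta-1}$. Given $u$, its first coordinate is distributed as $(1+u^{-\theta}\Lambda)^{-1/\theta}$, where $P(\Lambda>t)=(1+t)^{-1-1/\theta}$. Hence (6) holds with

$$\gamma=-\theta^{-1}\mathbb E\log\Lambda=\theta^{-1}\{\psi(1+1/\theta)-\psi(1)\},$$

where $\psi$ is the digamma function. With $\mathcal N(0,\sigma^2)$ errors, exactness requires $m(X_1)$ to have an exponential lower tail of rate $\sqrt{2\gamma}/\sigma$. No such Clayton copula is exact if $m(X_1)$ is normal or bounded.

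### 3.2 Multiple covariate case ($d\ge2$)

We now fix the design, $q$ and the law of $\xi$, and ask which regression functions are reproduced. No monotonicity of $m$ or $C$ is required, and the results also hold for $d=1$. Functions that agree almost surely are identified.

**Theorem 3.3** *Suppose that Assumptions A and B hold.*

*(i) For each $a\in I$, there is at most one function $r_a$ with mean $a$ such that $C$ is exact for $m=r_a\circ\boldsymbol F$. Under Assumption C, $r_a$ exists for every $a\in I$. If $a<\tilde a$ and both functions exist, then $r_a<r_{\tilde a}$ almost surely.*

*(ii) Under (C3), every $m$ with mean $a$ satisfies*

$$\delta\,\|m-r_a\circ\boldsymbol F\|_1\le\|m^*-m\|_1\le(2-\delta)\,\|m-r_a\circ\boldsymbol F\|_1.$$

*(iii) If the errors are additive with finite variance and $\lambda<1$, then $r_a=a+r_0$, and every square-integrable $m$ with mean $a$ satisfies*

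$$(1-\lambda)\,\|m-r_a\circ\boldsymbol F\|_2\le\|m^*-m\|_2\le(1+\lambda)\,\|m-r_a\circ\boldsymbol F\|_2. \tag{7}$$

*Neither constant in (7) can be improved as a function of $\lambda$.*

In the setting of (iii), a copula and an error law determine a single regression function of the covariate ranks, up to an intercept. By Lemma 2.1, it can be computed by iterating $\mathcal T$, with an error of order $\lambda^k$ after $k$ steps.

If the dependence among the covariates is also misspecified, a further obstruction appears. Below, $\inf$ and $\sup$ are essential bounds under the law of $\boldsymbol X$, and $\operatorname{osc}=\sup-\inf$.

**Theorem 3.4** *Let the errors be additive, let $\delta\le w\le1/\delta$ everywhere for some $\delta>0$, and let $\boldsymbol X$ have any law with continuous margins. There are a unique number $\chi$ and a bounded regression function $m^\circ$, unique up to an additive constant, whose bias is identically $\chi$. Every integrable $m$ satisfies*

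$$\inf(m^*-m)\le\chi\le\sup(m^*-m),$$

*and every bounded $m$ satisfies*

$$\delta\operatorname{osc}(m-m^\circ)\le\operatorname{osc}(m^*-m)\le(2-\delta)\operatorname{osc}(m-m^\circ).$$

So $|\chi|$ is the smallest uniform bias over all regression functions. It is zero under Assumption B, because $\mathcal T$ then preserves means. For an example with $\chi\ne0$, take $c=1+\theta(2v-1)(2u_1-1)(2u_2-1)$ with $0<|\theta|<1$. The mean bias is $\frac13\theta\rho_S\int F_0(1-F_0)$, where $\rho_S$ is the Spearman correlation of $X_1$ and $X_2$. If $\rho_S\neq0$, no regression function is reproduced.

## 4 Consideration of the Pseudo-Likelihood Fit

Noh et al. (2012) choose the copula by pseudo-likelihood. In this section, $m^*$ is accordingly computed from the parameter that maximizes $\mathbb E\log c(F_0(Y),\boldsymbol F(\boldsymbol X);\boldsymbol\theta)$. We first take the family of all nonsingular Gaussian copulas.

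Let $\Phi$ and $\phi$ be the standard normal c.d.f. and density, and let $N\sim\mathcal N(0,1)$ be independent of everything else. Put

$$Z_0=\Phi^{-1}(F_0(Y)),\qquad Z_j=\Phi^{-1}(F_j(X_j)),\qquad g=F_0^{-1}\circ\Phi.$$

**Assumption D:** The errors are additive, $\mathbb EY^2<\infty$, $F_0$ is continuous, and $\boldsymbol Z=(Z_1,\dots,Z_d)^\top$ is normal with nonsingular covariance matrix $\Sigma_{\boldsymbol X}$.

The condition on $\boldsymbol Z$ holds for every continuous design when $d=1$. The correlation matrix $\Sigma$ of $(Z_0,\boldsymbol Z)$ is nonsingular, since otherwise $\varepsilon$ would be a function of $\boldsymbol X$. Up to a constant, the expected log-likelihood of a correlation matrix $R$ is $-\frac12\log\det R-\frac12\operatorname{tr}(R^{-1}\Sigma)$, which is maximized at $R=\Sigma$. Consequently,

$$m^*(\boldsymbol X)=\mathbb E\{g(\boldsymbol\beta^\top\boldsymbol Z+\tau N)\mid\boldsymbol Z\}, \tag{8}$$

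where $\boldsymbol\beta=\Sigma_{\boldsymbol X}^{-1}\mathbb E(\boldsymbol ZZ_0)$, $\rho=(\boldsymbol\beta^\top\Sigma_{\boldsymbol X}\boldsymbol\beta)^{1/2}<1$ and $\tau=\sqrt{1-\rho^2}$. Derivatives of monotone functions are understood almost everywhere.

**Theorem 4.1** *Suppose that Assumption D holds.*

*(i) Let $m(\boldsymbol X)=\ell(S)$, where $S=\boldsymbol b^\top\boldsymbol Z$ has unit variance, $\ell$ is nondecreasing and $\log\ell'(S)$ is integrable. Then $m^*(\boldsymbol X)=\ell_*(S)$ for an increasing function $\ell_*$, and*

$$\mathbb E\log\frac{\ell_*'(S)}{\ell'(S)}\ \ge\ \frac{\log\mathbb E\{g'(N)^{1-\rho^2}\}}{1-\rho^2}-\mathbb E\log g'(N)\ \ge\ 0. \tag{9}$$

*The left-hand side is zero if and only if $\ell$ is affine and $\varepsilon$ is normal.*

*(ii) Let $m(\boldsymbol X)$ be nonconstant and otherwise arbitrary. The fitted Gaussian copula is exact if and only if $m(\boldsymbol X)$ is affine in $\boldsymbol Z$ and $\varepsilon$ is normal.*

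Part (i) gives the bias a direction: the slope is overstated in geometric mean. The middle term of (9) depends only on $F_0$ and $\rho$, which are the ingredients of the fit itself. The single-index model DGP M.b of Noh et al. (2012) satisfies the assumptions, and its link is not affine. A Gaussian copula therefore fits it too steeply.

**Remark** Take one covariate, $m$ as in Theorem 3.1, and any nonnormal additive errors with finite variance. By Theorem 3.1, each Gaussian copula with correlation in $(0,1)$ is exact under some design. By Theorem 4.1(ii), pseudo-likelihood never selects that copula under that design. There the bias is caused entirely by the fitting criterion.

The next result describes the size of the bias.

**Theorem 4.2** *Suppose that Assumption D holds.*

*(i) Let $\varepsilon$ be normal, and let $\Delta$ be the $L^2$ distance from $m(\boldsymbol X)$ to the affine functions of $\boldsymbol Z$. Then*

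$$(1-\rho^2)\Delta\le\|m^*-m\|_2\le\sqrt5\,\Delta.$$

*(ii) Let $d=1$, $X_1\sim\mathcal N(0,1)$ and $m(x_1)=sx_1$, and let $\varepsilon$ be uniform on $[-\frac12,\frac12]$. Then $\|m^*-m\|_2/\|m\|_2\to\infty$ as $s\downarrow0$.*

In (i), $\Delta$ is the bias of ordinary least squares on the normal scores. The copula fit can remove at most a fraction $\rho^2$ of it. In (ii), least squares has no asymptotic bias, while the copula fit is worse than the constant predictor by an unbounded factor.

The conclusion of Theorem 4.1(ii) does not extend to every family.

**Theorem 4.3** *Let $X_1$ be uniform on $[-1,1]$ and $Y=sX_1+\varepsilon$, with additive errors. For every sufficiently small $s>0$, there is a mixture of the standard normal and standard Laplace laws with the following property. If $\varepsilon$ has this law, the copula of $(Y,X_1)$ is not an FGM copula, but the FGM copula fitted by pseudo-likelihood is exact.*

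## 5 Conclusion and Future Works

Whether a copula gives the right regression function depends on the design as well as on the conditional law. Under the assumptions of Section 3, exactness is a fixed-point equation with one solution for each mean response. With additive errors, finite variances and $\lambda<1$, the distance to that solution determines the bias up to sharp constants.

Two questions remain open. With several covariates whose own copula is misspecified, Theorem 3.4 needs weights bounded above and below, which excludes the Gaussian family. Also, outside the Gaussian family we have not determined which exact designs lead pseudo-likelihood to the exact parameter. Theorem 4.3 shows that some of them do.

## Appendix

### Proof of Lemma 2.1

Under Assumption B, $\mathcal K$ is a conditional expectation given $\boldsymbol U$ under the copula $C$. It therefore preserves means and keeps values in $I$. By Assumption A, $q(t,\xi)-q(\tilde t,\xi)$ has a constant sign and mean $t-\tilde t$, so

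$$\mathbb E|q(t,\xi)-q(\tilde t,\xi)|=|t-\tilde t|.$$

It follows that $Q_r$ is integrable, with the same mean as $r$. Coupling the two responses through the same $(\boldsymbol U,\xi)$ shows that $k=Q_r-Q_{\tilde r}$ satisfies $\|k\|_1\le\|r-\tilde r\|_1$.

We have $|\mathcal Kk|\le\mathcal K|k|$. Since $w>0$, the inequality is almost surely strict if $k$ takes both signs. This proves (i).

If the means agree, then $\int k=0$, so $\mathcal Kk=\int k(v)(w(v,\cdot)-\delta)\,dv$. Under (C3), $w-\delta$ is nonnegative and $\mathbb E\{w(v,\boldsymbol U)-\delta\}=1-\delta$, which proves (ii). For additive errors the same coupling gives $\|k\|_2\le\|r-\tilde r\|_2$, and (iii) follows from the definition of $\lambda$. ∎

### Proof of Theorem 3.3

*Uniqueness and order.* Let $r$ and $\tilde r$ be fixed points of $\mathcal T$ with means $a\le\tilde a$. Equality holds in Lemma 2.1(i), so $k=Q_{\tilde r}-Q_r$ has a constant sign. Its integral is $\tilde a-a$. If $a=\tilde a$, then $k=0$ and $\tilde r-r=\mathcal Kk=0$. If $a<\tilde a$, then $k$ is nonnegative and nonzero, so $\tilde r-r=\mathcal Kk>0$.

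*Existence under (C1) or (C2).* Let $\mathcal Q$ be the set of nondecreasing functions $Q:(0,1)\to I$ with mean $a$ and variance at most $B$. It is nonempty and convex. By Helly's selection theorem, uniform integrability and Fatou's lemma, it is compact in $L^1$.

By the proof of Lemma 2.1, the map $Q\mapsto Q_{\mathcal KQ}$ preserves means and is continuous in $L^1$. Under (C1), it sends $\mathcal Q$ into itself if $B$ is the squared length of $I$. Under (C2), conditioning on $\boldsymbol U$ gives

$$\operatorname{Var}Q_{\mathcal KQ}\le\operatorname{Var}(\mathcal KQ)+b_0+b_1\mathbb E(\mathcal KQ)^2\le(1+b_1)\lambda^2B+b_0+b_1a^2,$$

which is at most $B$ if $B$ is large. Schauder's theorem yields $Q\in\mathcal Q$ with $Q=Q_{\mathcal KQ}$. Then $r_a=\mathcal KQ$ is a square-integrable fixed point of $\mathcal T$.

*Existence under (C3).* By Lemma 2.1(ii), $\mathcal T$ is a contraction on the closed subset of $L^1$ formed by the $I$-valued functions with mean $a$. Banach's theorem applies.

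*The bounds.* If $r$ has mean $a$, write

$$\mathcal Tr-r=(\mathcal Tr-\mathcal Tr_a)-(r-r_a). \tag{10}$$

The triangle inequality and Lemma 2.1 give the bounds in (ii) and (iii). For additive errors, $\mathcal T(r+a)=\mathcal Tr+a$, so $r_a=a+r_0$.

*Sharpness.* Let the copula of the response and the first covariate be Gaussian with correlation $\lambda$, with any other covariates independent of this pair. Let $\varepsilon\sim\mathcal N(0,1)$. For $r=s\Phi^{-1}(u_1)$ we have $\mathcal Tr=\lambda\sqrt{1+s^2}\,\Phi^{-1}(u_1)$. The fixed point has $s=s_0=\lambda/\sqrt{1-\lambda^2}$. The ratio $|\lambda\sqrt{1+s^2}-s|/|s-s_0|$ tends to $1-\lambda$ as $s\to\infty$, and to $1+\lambda$ as $s\to-\infty$. ∎

### Proof of Theorem 3.1 and its Corollary

For a design $F_1$, the function $r=m\circ F_1^{-1}$ is the quantile function of $m(X_1)$, and it determines $F_1$. Uniqueness thus follows from (3) and Theorem 3.3.

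Under Assumption C, take the fixed point $r_a=\mathcal KQ$, where $Q=Q_{r_a}$. The function $Q$ is not constant, since otherwise $r_a\equiv a$ and $q(a,\xi)$ would be degenerate. For $u<\tilde u$ in the set of full measure on which $\mathcal K|Q|$ is finite,

$$r_a(\tilde u)-r_a(u)=\int_0^1\int_v^1\{c(t,\tilde u)-c(t,u)\}\,dt\,dQ(v)>0.$$

So, for $U$ uniform, $r_a(U)$ has no atoms and lies in $I^\circ$ almost surely. The variable $X_1=m^{-1}(r_a(U))$ has a continuous c.d.f. with $F_1(X_1)=U$ almost surely, and (3) shows that $C$ is exact under this design. The order of the functions $r_a$ gives the stochastic order of the designs. Since $r$ and $r_a$ are quantile functions, $\|r-r_a\|_2=W_2(\mu,\mu^\circ)$, and (4) follows from (7).

For the Corollary, let $I$ be the closure of $G(\mathbb R)$. The function $\bar G(t)=\mathbb EG(t+\xi)$ is an increasing homeomorphism from $\mathbb R$ onto $I^\circ$. Put $m=\bar G\circ\eta$ and $q(t,\xi)=G(\bar G^{-1}(t)+\xi)$, with $q(t,\xi)=t$ at finite endpoints of $I$. The uniqueness statement in Theorem 3.1 then applies to every correlation $\rho\in(0,1)$.

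If $\eta(X_1)$ is normal with variance $\rho^2/(1-\rho^2)$, the Gaussian copula with correlation $\rho$ is the true copula, so it is exact. As the mean of $\eta(X_1)$ runs through $\mathbb R$, $\mathbb EY$ runs through $I^\circ$. By uniqueness, there are no other exact designs. If $\rho\le0$, then $m^*$ is nonincreasing and cannot equal $m$. ∎

### Proof of Theorem 3.2

We use a comparison principle. Suppose that $r$ and $\tilde r$ are integrable and that, for some $u_1\in(0,1)$ and some constant $b$,

$$r-\mathcal Tr<\tilde r-\mathcal T\tilde r\ \text{ a.e. on }(0,u_1),\qquad r\le\tilde r+b\ \text{ on }[u_1,1). \tag{11}$$

Then $r\le\tilde r+b$ almost everywhere. To see this, note that $\mathcal T$ commutes with the addition of constants, so we may take $b=0$. Since $2k^+=|k|+k$, Lemma 2.1 gives $\int(\mathcal Tr-\mathcal T\tilde r)^+\le\int(r-\tilde r)^+$. On the set $\{r>\tilde r\}$, (11) gives $r-\tilde r<\mathcal Tr-\mathcal T\tilde r$. This set must therefore be null.

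Let $r_0$ be the quantile function of $m(X_1)-\mathbb EY$ under an exact design. It is increasing, centered and fixed by $\mathcal T$. Since $\varepsilon$ is centered and nondegenerate, $L$ increases strictly from $0$ to $\infty$, so $\kappa^*$ is well defined.

*Lower bound.* Let $0<\kappa<\kappa^*$ and $r(u)=\kappa^{-1}\log u$. Then

$$P(r(U)+\varepsilon\le y)=\mathbb E\min(1,e^{\kappa(y-\varepsilon)})\le e^{\kappa y+L(\kappa)},$$

so $\kappa Q_r(v)\ge\log v-L(\kappa)$. By (6), $\kappa(\mathcal Tr-r)(u)\ge\gamma-L(\kappa)+o(1)$, which is positive near zero. On $[u_1,1)$, $r$ is bounded above and $r_0$ is bounded below. So (11) holds for the pair $(r,r_0)$, and $r_0(u)\ge\kappa^{-1}\log u-b$.

*Upper bound.* Let $\kappa>\kappa^*$, choose $\gamma<\gamma_1<L(\kappa)$, and put $\tilde r(u)=\kappa^{-1}\log u+r_0^+(u)$. The function $r_0^+$ vanishes on some interval $(0,u_2]$. By monotone convergence, for all sufficiently negative $y$,

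$$P(\tilde r(U)+\varepsilon\le y)\ge\mathbb E\min(u_2,e^{\kappa(y-\varepsilon)})\ge e^{\kappa y+\gamma_1}.$$

Hence the integrable function $k(v)=\kappa Q_{\tilde r}(v)-\log v+\gamma_1$ is nonpositive on some interval $(0,v_0)$. The first part of (6) gives $\limsup_{u\to0}\mathcal Kk(u)\le0$. The second then gives $\kappa(\mathcal T\tilde r-\tilde r)(u)\le\gamma-\gamma_1+o(1)$, which is negative near zero. So (11) holds for the pair $(r_0,\tilde r)$, with $b=-\kappa^{-1}\log u_1$. Thus $r_0(u)\le\kappa^{-1}\log u+b$ on $(0,u_2)$.

Letting $\kappa\to\kappa^*$ in both bounds gives $r_0(u)\sim(\log u)/\kappa^*$, which implies the assertion. ∎

### Proof of Theorem 3.4

Since $w\le1/\delta$, the map $\mathcal T$ sends integrable functions to bounded ones. For any law of $\boldsymbol U$, the map $r\mapsto Q_r$ preserves order and commutes with the addition of constants, and so does $\mathcal T$. In particular, $\operatorname{osc}(Q_r-Q_{\tilde r})\le\operatorname{osc}(r-\tilde r)$. Writing $\mathcal Kk=\delta\int k+\int k(v)(w(v,\cdot)-\delta)\,dv$, we obtain

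$$\operatorname{osc}(\mathcal Tr-\mathcal T\tilde r)\le(1-\delta)\operatorname{osc}(r-\tilde r).$$

Banach's theorem on $L^\infty$ modulo constants gives $r^\circ$ and $\chi$ with $\mathcal Tr^\circ=r^\circ+\chi$, with the stated uniqueness. Put $m^\circ=r^\circ\circ\boldsymbol F$. The oscillation bounds follow as in (10).

Suppose that $r$ is integrable and $\mathcal Tr-r\ge\chi+t$ for some $t>0$. Then $r$ is bounded above, so $b=\sup(r-r^\circ)$ is finite. Order preservation gives $\mathcal Tr\le r^\circ+b+\chi$. Hence $r\le r^\circ+b-t$, a contradiction. This proves $\inf(m^*-m)\le\chi$, and the other inequality is symmetric. ∎

### Proof of Theorem 4.1

Write $P_\rho k(s)=\mathbb Ek(\rho s+\tau N)$. We use three known facts.

- If $k$ is nondecreasing and $\mathbb Ek(N)^2<\infty$, integration by parts gives
$$\mathbb E\{Nk(N)\}=\int\phi\,dk\ge\mathbb Ek'(N). \tag{12}$$
- The reverse hypercontractive inequality of Borell (1982), with exponents $0$ and $1-\rho^2$, states that for positive $k$ with $\mathbb Ek(N)<\infty$,
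$$\mathbb E\log P_\rho k(N)\ge(1-\rho^2)^{-1}\log\mathbb E\{k(N)^{1-\rho^2}\}. \tag{13}$$
- If a sum of two independent variables is normal, both are normal (Cramér, 1936).

(i) Since $\ell'>0$ almost everywhere, $\ell(S)$ has a density, and hence so does $Y$. Thus $h=\Phi^{-1}\circ F_0$ is almost surely differentiable at $Y$. Also, $g$ is almost surely differentiable at $Z_0$, and $g(Z_0)=Y$. Differentiating $h(g(z))=z$ gives $h'(Y)g'(Z_0)=1$ almost surely.

Condition on $\varepsilon$ and apply (12) to $s\mapsto h(\ell(s)+\varepsilon)$. This function is square integrable for almost every $\varepsilon$, because $\mathbb EZ_0^2=1$. We obtain

$$\mathbb E(SZ_0)\ge\mathbb E\{h'(Y)\ell'(S)\}=\mathbb E\frac{\ell'(S)}{g'(Z_0)}>0. \tag{14}$$

The vector $\boldsymbol Z-\Sigma_{\boldsymbol X}\boldsymbol bS$ is centered and independent of $(S,\varepsilon)$, hence of $Z_0$. It follows that $\rho=\mathbb E(SZ_0)$ and $\boldsymbol\beta=\rho\boldsymbol b$. By (8), $\ell_*=P_\rho g$.

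By (12), $g'(Z_0)$ is integrable. Moreover, $-\log g'(Z_0)\le\ell'(S)/g'(Z_0)-\log\ell'(S)$, and the right-hand side is integrable. Hence $\log g'(Z_0)$ is integrable, and Jensen's inequality in (14) gives

$$\log\rho\ge\mathbb E\log\ell'(S)-\mathbb E\log g'(N). \tag{15}$$

Differentiating the Gaussian convolution gives

$$\ell_*'(s)=\frac\rho\tau\int\phi\Big(\frac{z-\rho s}{\tau}\Big)\,dg(z)\ge\rho\,P_\rho g'(s), \tag{16}$$

with strict inequality for every $s$ if $dg$ has a singular part. Take logarithms and expectations in (16), and apply (13) and (15). This proves the first inequality in (9). The second is Jensen's inequality.

Suppose that the left-hand side of (9) is zero. Equality in the second inequality forces $g'$ to be constant almost everywhere. Equality in (16) excludes a singular part of $dg$. Thus $g$ is affine and $Y$ is normal. By Cramér's theorem, $\varepsilon$ and $\ell(S)$ are normal, and since $\ell$ is nondecreasing, it is affine. Conversely, if $\ell$ is affine and $\varepsilon$ is normal, the true copula is Gaussian and $m^*=m$.

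(ii) If $m(\boldsymbol X)$ is affine in $\boldsymbol Z$ and $\varepsilon$ is normal, the true copula is again Gaussian. For the converse, suppose that $m^*=m$. Since $m$ is nonconstant, (8) shows that $\rho>0$ and that $m(\boldsymbol X)=\ell(S)$, with $S=\boldsymbol\beta^\top\boldsymbol Z/\rho$ and $\ell=P_\rho g$.

The measure $dg$ charges some bounded interval. The identity in (16) therefore gives $\ell'(s)\ge c_1e^{-c_2s^2}$ for some $c_1,c_2>0$. Together with (12), this shows that $\log\ell'(S)$ is integrable. Part (i) now applies with $\ell_*=\ell$, and its equality case completes the proof. ∎

### Proof of Theorem 4.2

(i) We may assume that $\mathbb EY=0$. Let $\Pi$ be the orthogonal projection onto the linear functions of $\boldsymbol Z$. The variable $\Pi m+\varepsilon$ is normal and lies at $L^2$ distance $\Delta$ from $Y$. Comparing quantile functions shows that $g(N)$ is within $\Delta$ of a multiple of $N$. Hence $g(z)=g_1z+k(z)$, where $k(N)$ is orthogonal to $1$ and $N$, and $\mathbb Ek(N)^2\le\Delta^2$.

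By (8), $m^*(\boldsymbol X)=g_1\boldsymbol\beta^\top\boldsymbol Z+P_\rho k(S)$, where $S=\boldsymbol\beta^\top\boldsymbol Z/\rho$; the last term is zero if $\rho=0$. The operator $P_\rho$ multiplies the Hermite polynomial of degree $j$ by $\rho^j$. So $P_\rho k(S)$ is orthogonal to the affine functions of $\boldsymbol Z$ and has norm at most $\rho^2\Delta$. Therefore

$$(1-\rho^2)\Delta\le\|(\mathrm{Id}-\Pi)(m^*-m)\|_2\le(1+\rho^2)\Delta.$$

Also, $\Pi m=\Pi Y=g_1\boldsymbol\beta^\top\boldsymbol Z+\Pi k(Z_0)$, so $\|\Pi(m^*-m)\|_2\le\Delta$. Pythagoras' theorem gives both bounds.

(ii) Let $f_0$ be the density of $Y$. By (14),

$$\frac\rho s\ge\int\frac{f_0(y)^2}{\phi(\Phi^{-1}(F_0(y)))}\,dy.$$

As $s\downarrow0$, we have $f_0(y)\to1$ and $F_0(y)\to y+\frac12$ for $|y|<\frac12$. Since $\int_0^1dv/\phi(\Phi^{-1}(v))=\infty$, Fatou's lemma gives $\rho/s\to\infty$. Furthermore,

$$\|m^*\|_2\ge\mathbb E\{X_1m^*(X_1)\}=\rho\,\mathbb E\{Ng(N)\},$$

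and $\mathbb E\{Ng(N)\}\to\mathbb E\{N\Phi(N)\}>0$. As $\|m\|_2=s$, the claim follows. ∎

### Proof of Theorem 4.3

Put $J=\int F_0(1-F_0)$ and $V=2F_0(Y)-1$. By (2), the FGM copula is exact if and only if $\theta=s/J$. The expected log-likelihood is strictly concave on $(-1,1)$, with derivative

$$D(\theta)=\mathbb E\frac{VX_1}{1+\theta VX_1}=\mathbb E(VX_1)-\theta\,\mathbb E(V^2X_1^2)+O(\theta^2).$$

For exactness of the fit, it thus suffices to arrange that $s/J<1$ and $D(s/J)=0$.

Let $\varepsilon$ have c.d.f. $F_\varepsilon$ and a bounded density $f_\varepsilon$, and put $J_0=\int F_\varepsilon(1-F_\varepsilon)$. Let $(\tilde Y,\tilde X_1,\tilde\varepsilon)$ be an independent copy of $(Y,X_1,\varepsilon)$. The c.d.f. $H$ of $\tilde\varepsilon-\varepsilon$ satisfies $H'(0)=\int f_\varepsilon^2$. As $s\downarrow0$,

$$\mathbb E(VX_1)=2\,\mathbb E\{X_1H(s(X_1-\tilde X_1))\}=\frac{2s}3\int f_\varepsilon^2+o(s).$$

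Also $\mathbb E(V^2X_1^2)\to1/9$ and $J\to J_0$. Hence

$$D(s/J)=\frac{s}{9J_0}\Big(6J_0\int f_\varepsilon^2-1\Big)+o(s).$$

For the standard normal law, $J_0=1/\sqrt\pi$ and $6J_0\int f_\varepsilon^2=3/\pi<1$. For the standard Laplace law, $J_0=3/4$ and $6J_0\int f_\varepsilon^2=9/8>1$. So, for every small $s>0$, $D(s/J)$ has opposite signs at these two laws.

For any mixture of them, Jensen's inequality and the concavity of $J_0$ in $F_\varepsilon$ give

$$J=\tfrac12\mathbb E|Y-\tilde Y|\ge\tfrac12\mathbb E|\varepsilon-\tilde\varepsilon|=J_0\ge1/\sqrt\pi.$$

For $s<1/2$, the ratio $s/J$ therefore stays bounded away from one, and $D(s/J)$ is continuous in the mixing weight. It vanishes for some weight by the intermediate value theorem.

Finally, suppose that the true copula were an FGM copula. Then $P(Y\le y\mid X_1=x)=F_\varepsilon(y-sx)$ would be affine in $x\in[-1,1]$ for every $y$. This would make $F_\varepsilon$ affine on the whole line, which is impossible. ∎
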